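# Lower Bound for Constrained Markov Decision Process: No Dimension-Free Linear Rate from Policy Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of exact policy evaluations needed to solve a $\gamma$-discounted constrained Markov decision process is studied. Let $H=1/(1-\gamma)\ge2$. Without constraints, $O(H\log(H/\epsilon))$ evaluations give an $\epsilon$-optimal policy, whatever the numbers of states and actions. With constraints, the cutting-plane method of Gladin et al. pays a second logarithm. We show that almost all of this cost is necessary. For $\epsilon\le H^{-C_0}$, where $C_0$ is an absolute constant, every randomized algorithm needs
$$\Omega\left(\frac{H\log^2(1/\epsilon)}{\log(H\log(1/\epsilon))}\right)$$
evaluations on some instance with one constraint. If $k\ge H\log(1/\epsilon)$ evaluations are allowed per round and $\epsilon\le(kH)^{-C_0}$, the optimal number of rounds for one constraint is $\Theta(H\log^2(1/\epsilon)/\log k)$. The hard instances satisfy the assumptions of Gladin et al. Their number of states and the logarithm of their number of actions are polynomial in $kH\log(1/\epsilon)$.

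## 1 Introduction

This paper concerns the discounted constrained Markov decision process (CMDP) (Altman, 1999), in which an agent maximizes one value function while keeping $m$ others above given thresholds. We write $H=1/(1-\gamma)$ and $L=\log(1/\epsilon)$, where $\epsilon$ bounds both the optimality gap and the constraint violation. In this section $\epsilon$ is polynomially small in $1/H$.

Gladin et al. (2023) apply Vaidya's cutting-plane method to the entropy-regularized dual of a CMDP. Their method converges linearly in outer iterations. Each cut, however, comes from a full run of natural policy gradient (NPG), so their Corollary 4.5 counts $O(mHL^2)$ oracle calls. The other problem parameters enter only inside the logarithms. After $T$ calls the guaranteed error thus decays exponentially in $\sqrt T$. For an unconstrained MDP it decays exponentially in $T$.

The second logarithm looks like an artifact of nesting two loops, and one may hope to remove it by warm starts or by a single-loop method. We prove that no algorithm can do so with a guarantee independent of the numbers of states and actions, even for $m=1$.

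### 1.1 Related work

Primal-dual methods solve CMDPs in $\tilde O(1/\epsilon)$ iterations (Li et al., 2021; Liu et al., 2021). Ying et al. (2022) analyze dual bisection for one constraint when the initial distribution has full support. Ding et al. (2023) give a single-loop method with a linear rate whose constants depend on the instance. Lu et al. (2026) prove polynomial last-iterate rates without coverage assumptions.

The closest positive result is due to Fomin and Gasnikov (2026). They study saddle-point problems with an $m$-dimensional block and a smooth, strongly convex inner problem. For inner condition number $\varkappa$, they replace the nested cost $O(m\sqrt\varkappa L^2)$ by $O((m+\sqrt{m\varkappa})L)$, up to an initialization term. Our theorem shows that this removal of a logarithm has no dimension-free analogue for CMDPs.

The closest lower bounds concern unconstrained MDPs and restricted algorithms. The rate $\gamma^T$ is optimal for methods that stay in the span of Bellman iterates (Goyal and Grand-Clément, 2023) and for policy mirror descent (Johnson et al., 2023). Both give $\Omega(HL)$. We know of no earlier lower bound superlinear in $L$ for exact policy evaluation with a fixed number of constraints.

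| Source | Setting | Evaluations or rounds |
|---|---|---|
| Policy iteration | $m=0$ | $O(HL)$ |
| Johnson et al. (2023) | $m=0$, policy mirror descent | $\Omega(HL)$ |
| Gladin et al. (2023) | $m\ge1$ | $O(mHL^2)$ |
| **This work** | $m=1$, all randomized algorithms | $\Omega(HL^2/\log(HL))$ |
| **This work** | $m=1$, $k\ge HL$ evaluations per round | $\Theta(HL^2/\log k)$ |

*Table 1: Dependence on horizon and accuracy. The last two rows assume $\gamma\ge1/2$ and $\epsilon\le(kH)^{-C_0}$, with $k=1$ in the fourth row. They are worst-case over the sizes of the state and action spaces.*

### 1.2 Main contributions

Our main result is the lower bound in Table 1. It holds for exact real answers, arbitrary auxiliary rewards and unlimited computation. The oracle may also reveal the whole transition matrix of each evaluated policy.

In our instances the optimal Lagrange multiplier has $J\asymp L/\log(kHL)$ digits in a large base. Each digit is stored at the end of a chain of $D\asymp HL$ layers, and the previous digit says which of many chains holds it. A trajectory of the MDP passes through only one chain, so the discount $\gamma^D$ is paid once. An algorithm has to work through $J$ chains in turn, so it pays $\Omega(JD)$ rounds.

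The main difficulty is to stop the algorithm from exploring all chains at once. We hide each useful action among decoys and show that a low-dimensional space of value vectors can expose only a few of the candidate actions.

Several tools are borrowed. Nested intervals and hidden random chains are classical in convex optimization (Nemirovsky and Yudin, 1983; Nemirovski, 1994). Following the digits is a form of pointer chasing (Nisan and Wigderson, 1993). Gaussian likelihood ratios for adaptive matrix-vector queries appear in Simchowitz et al. (2018). The maximal-volume bases in Lemma A.1 are the barycentric spanners of Awerbuch and Kleinberg (2008). The matching upper bound is a routine parallel version of dual bisection.

## 2 Preliminaries

### 2.1 Markov Decision Process

An MDP has finite state and action spaces $\mathcal S,\mathcal A$, a kernel $P$, a discount $\gamma$ and an initial distribution $\rho$. For a stationary policy $\pi$, a reward $r$ and a vector $v\in\mathbb R^{\mathcal S}$, put
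$$P^\pi(s,s')=\sum_a\pi(a|s)P(s'|s,a),\qquad (Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s').$$
With $r^\pi(s)=\sum_a\pi(a|s)r(s,a)$, the value functions are
$$V_r^\pi=(I-\gamma P^\pi)^{-1}r^\pi,\qquad Q_r^\pi=r+\gamma PV_r^\pi. \tag{1}$$

### 2.2 Constrained MDP

Let $r_0,r_1$ take values in $[0,1]$, and write $V_i^\pi(\rho)=\langle\rho,V_{r_i}^\pi\rangle$. The problem is
$$V_0^*=\max\{V_0^\pi(\rho):V_1^\pi(\rho)\ge c\}.$$
A policy is *$\epsilon$-optimal* if $V_0^\pi(\rho)\ge V_0^*-\epsilon$ and $V_1^\pi(\rho)\ge c-\epsilon$. The dual function
$$d(\lambda)=\max_\pi\{V_0^\pi(\rho)+\lambda(V_1^\pi(\rho)-c)\}$$
is convex. For a feasible problem, $V_0^*=\min_{\lambda\ge0}d(\lambda)$ (Altman, 1999).

### 2.3 Oracle and notation

An algorithm knows all problem data except $P$.

**Definition 2.1.** A *policy evaluation* takes a policy $\pi$ and any $r\in\mathbb R^{\mathcal S\times\mathcal A}$, and returns $Q_r^\pi$ and $P^\pi$ exactly. A *$k$-parallel algorithm* submits up to $k$ evaluations per round. Its queries and output are measurable functions of its random seed and the answers from earlier rounds.

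These answers determine all values $V_i^\pi(\rho)$ and the visitation distribution. With the reward $r-\tau\log\pi$, they also determine the soft $Q$-function, the softmax policy gradient and the Fisher matrix. The model therefore contains every oracle listed by Gladin et al. Sequential algorithms are the case $k=1$.

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\Pi_U$ for the orthogonal projector onto $U$. Logarithms are natural.

## 3 Hard instances for CMDP

Fix $\gamma\in[1/2,1)$, an integer $k\ge1$ and $\epsilon\le(kH)^{-C_0}$. Let $q$ be the least power of two with $q\ge kHL^2$, and set
$$\alpha=\frac1q,\quad N=q^{12},\quad n=q^{13},\quad D=\Big\lfloor\frac{HL}8\Big\rfloor,\quad J=\Big\lfloor\frac{L}{104\log q}\Big\rfloor,$$
$$\eta=\epsilon^2,\quad\delta=\epsilon^3,\quad A=\lceil\epsilon^{-10n}\rceil,\quad\omega=\gamma^{D+2}/3.$$
Since $H\ge2$, a large $C_0$ makes $\epsilon$ smaller than any given absolute constant. We use this freely. In particular,
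$$J\ge1,\quad D\ge4,\quad kJD\le\frac q8,\quad\alpha D\le\frac1{20},\quad n^J\le\epsilon^{-1/8},\quad\omega\ge\frac{\epsilon^{1/4}}{12}. \tag{2}$$
The last inequality uses $\log\gamma\ge-2/H$.

The action space is $\{1,\dots,A\}$. The construction has two components: states that hide an action, and rewards that depend on one digit of the multiplier.

### 3.1 Plain and planted states

A *layer* is a set of $n$ states indexed by $\mathbb F_q\times\mathbb F_q^{12}$. Let $u$ be the uniform probability vector on it. A *label* is an element of $\{0,\dots,N-1\}$, and we fix a bijection between labels and $\mathbb F_q^{12}$. For a label $w$, define
$$G_w=\{(t,z):t=\langle w,z\rangle\},\qquad g_w=(1-\alpha)\operatorname{Unif}(G_w)+\alpha u.$$
Then $|G_w|=\alpha n$, and $|G_w\cap G_{w'}|=\alpha^2n$ for $w\ne w'$.

The decoys come from the convex set
$$K=\Big\{p\in\mathbb R^n:\ \sum_ip_i=1,\ \ p\ge\frac\alpha2u,\ \ \sum_i(p_i-u_i)_+\le\alpha\Big\}.$$
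Fix a Euclidean $\delta$-net $\mathcal N\subset K$ with $|\mathcal N|\le(3/\delta)^n\le\epsilon^{-4n}$. Let $E=\{z\in\mathbb R^n:\sum_iz_i=0\}$.

A state *points to* a layer if all its transitions lead into that layer. These transitions form an $A\times n$ matrix $X$, which we draw in one of two ways.

- A *plain* state has rows $X_a=C_a+\eta Z_a$. Here $C_a$ is uniform on $\mathcal N$, $Z_a$ is standard Gaussian on $E$, and all these variables are independent.
- A state *planted with* a probability vector $g$ is drawn in the same way, except that $C_a$ is replaced by $g$ for one uniformly random action $a$.

Rows sum to one. Negative entries are unlikely, and we condition them away below.

### 3.2 Digits of the multiplier

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and has compact support in $(-1/2,1/2)$. Let $\psi$ be the 1-periodic function with
$$\psi(x)=\sigma(1-x)\chi(x)\qquad(|x|\le1/2).$$
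Here $1/\sigma\ge2$ is an absolute integer constant, large enough that $|\psi|,|\psi'|,|\psi''|\le1$. Define
$$\ell_1=\frac12,\qquad\ell_{j+1}=\frac{\sigma\ell_j}{4JN},\qquad\phi_j(\lambda)=\ell_j^2\psi(\lambda/\ell_j).$$
Let $\operatorname{dig}_j(\lambda)$ be the integer nearest to $\lambda/\ell_j$, reduced modulo $N$. The function $\phi_j$ is nonnegative and vanishes near every point where this digit changes.

For each index $i$ of a layer, put
$$B(\lambda)=\frac{\lambda^2}2+\lambda+2,\qquad F_{j,i}(\lambda)=B(\lambda)+\phi_j(\lambda)\mathbf 1\{i\in G_{\operatorname{dig}_j(\lambda)}\}.$$
These functions are smooth and satisfy $0\le F_{j,i}''\le2$.

A label $w$ will be stored as the amplitude $y(w)=(N+w)/(4N)\in[1/4,1/2)$. Let
$$\kappa=1-3\alpha+\alpha^2,\qquad b_h=2\alpha\sum_{i=0}^{h-1}\kappa^i,$$
and define $\theta(w)\in[0,1]$ by
$$b_{D-1}+\kappa^{D-1}\big(\alpha+\theta(w)(1-\alpha)^2\big)=y(w). \tag{3}$$
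A solution exists. Indeed, the left side is at most $2\alpha D\le1/10$ at $\theta=0$, and at least $\kappa^D\ge1-3\alpha D>1/2$ at $\theta=1$.

### 3.3 The process

All random choices below are independent, and all rewards not mentioned are zero.

1. There is one absorbing state.
2. For each $j=1,\dots,J$ there is a *bottom layer* $j$. In its state $i$, action $a$ leads to the absorbing state and gives
$$r_1=\tfrac13F_{j,i}'(a/A),\qquad r_0=\tfrac13\big(F_{j,i}(a/A)-\tfrac aAF_{j,i}'(a/A)\big).$$
3. For each $j$ and each label $x$ there is a *chain* $(j,x)$. It has its own layers $1,\dots,D-1$ and a single top state, which we call layer $D$. Its layer $0$ is the shared bottom layer $j$. Layer $h$ points to layer $h-1$.
4. Chain $(j,x)$ carries labels $w_h=w_h^{j,x}$, where $w_0=x$ and $w_1,\dots,w_D$ are uniform. For $1\le h<D$, the states of layer $h$ in $G_{w_h}$ are planted with $g_{w_{h-1}}$, and the others are plain. The top state is planted with
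$$(1-\theta(w_D))u+\theta(w_D)g_{w_{D-1}}.$$
5. For each $j$ there is a *selector* state. Its action $a$ leads to the top of chain $(j,a\bmod N)$.
6. The distribution $\rho$ is concentrated on one initial state. There, action 1 gives $(r_0,r_1)=(0,1)$ and leads to the absorbing state. Every other action gives $(1,0)$ and leads to a uniformly random selector.

The threshold is $c=3\omega/2$. Only the kernel is random.

Call a draw *regular* if, at every plain or planted state, all $\|Z_a\|\le\epsilon^{-1/4}$ and every point of $\mathcal N$ occurs among the vectors $C_a$ after planting. The hard distribution is the law above conditioned on regularity.

## 4 Complexity results for the proposed instances

Gladin et al. work under three assumptions, which we restate for one constraint.

**Assumption 4.1 (Slater condition).** Some policy satisfies $V_1^\pi(\rho)\ge c+\xi$, where $\xi>0$.

**Assumption 4.2 (Uniqueness).** For every $\lambda\ge0$ and every positive entropy weight, the entropy-regularized Lagrangian has a unique maximizing policy.

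**Assumption 4.3 (Uniform ergodicity).** Under each such policy and from every starting state, the law of $s_t$ is within $C_M\beta^t$ of stationarity in total variation, where $\beta<1$.

The main theorem is proved in Appendix C.

**Theorem 4.4.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\gamma\in[1/2,1)$, $k\ge1$ and $0<\epsilon\le(kH)^{-C_0}$. There is a distribution over single-constraint CMDPs, differing only in their kernels, such that:*

1. *Every instance has rewards in $[0,1]$ and satisfies Assumptions 4.1–4.3 with $\xi=1/2$, $C_M=e$ and $(1-\beta)^{-1}\le HL$.*
2. *Both $|\mathcal S|$ and $\log|\mathcal A|$ are at most $(kHL)^{C_0}$.*
3. *Every randomized $k$-parallel algorithm that uses at most*
$$c_0\frac{HL^2}{\log(kHL)}$$
*rounds returns an $\epsilon$-optimal policy with probability at most $1/10$. The same holds for returning a number within $\epsilon$ of $V_0^*$.*

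Let $T_k(\gamma,\epsilon)$ be the least number of rounds in which a randomized $k$-parallel algorithm finds an $\epsilon$-optimal policy with probability at least $2/3$ on every feasible single-constraint CMDP with discount $\gamma$, rewards in $[0,1]$ and any finite size.

**Corollary 4.5.** *For $\gamma,k,\epsilon$ as in Theorem 4.4 and an absolute constant $C_1$,*
$$c_0\frac{HL^2}{\log(kHL)}\le T_k(\gamma,\epsilon)\le C_1\frac{HL^2}{\log(k+1)}.$$
*In particular, $T_k(\gamma,\epsilon)=\Theta(HL^2/\log k)$ if also $k\ge HL$.*

The proof is in Appendix C.1.

**Remark 1.** On our instances, $H$, $1/\xi$, $(1-\beta)^{-1}$ and $\log|\mathcal A|$ are all at most $1/\epsilon$. The bound of Gladin et al. is then $O(HL^2)$, so no method improves on it by more than a factor $O(\log(HL))$. For fixed $\gamma\ge1/2$ and one constraint, the best dimension-free error after $T$ evaluations lies between $\exp(-O(\sqrt{T\log T}))$ and $\exp(-\Omega(\sqrt T))$.

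**Remark 2.** For fixed $\gamma\ge1/2$, the theorem also excludes bounds of the form
$$L\cdot\operatorname{poly}\big(\log|\mathcal S|,\ \log\log|\mathcal A|,\ 1/\xi,\ \log(1-\beta)^{-1}\big).$$
It does not exclude a linear rate with an arbitrary polynomial dependence on $|\mathcal S|$ or $\log|\mathcal A|$, or one that assumes coverage by $\rho$. Repeating the constraint gives the same lower bound for every $m\ge1$, but we do not prove that the factor $m$ is necessary.

## 5 Conclusion

At a fixed discount $\gamma\ge1/2$, one constraint raises the dimension-free cost of policy optimization from $O(\log(1/\epsilon))$ evaluations to $\log^{2-o(1)}(1/\epsilon)$. Solving an MDP from scratch for every trial multiplier is therefore nearly optimal in this model. It remains open whether the factor $\log(HL)$ can be saved sequentially, and whether the lower bound holds for small action spaces.

# Supplementary Materials

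## A Supporting lemmas on planted states

A subspace $U\subset\mathbb R^n$ *exposes* a probability vector $g$ if there is no $p\in K$ with $g-p\perp U$. It exposes a label $w$ if it exposes $g_w$. Since $K$ is convex and contains $u$, a subspace that does not expose $w$ exposes no convex combination of $u$ and $g_w$.

The first lemma bounds the number of exposed labels.

**Lemma A.1.** *A subspace $U$ of dimension less than $q$ exposes at most $4q^{10}$ labels.*

*Proof.* Take a matrix whose columns form a basis of $\tilde U=U+\mathbb R\mathbf 1$. Its rows $z_1,\dots,z_n$ are nonzero and have at most $q$ entries.

Choose disjoint index sets $I_1,\dots,I_M$ in turn, where $M=q^{10}$. At each step, let $I_l$ index a basis of maximal volume for the span of the rows not yet chosen, taken from among those rows. The union $I$ of these sets has at most $q^{11}<n$ elements.

By maximality and Cramer's rule, for every $i\notin I$ and every $l$,
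$$z_i=\sum_{b\in I_l}f_b(i)z_b\qquad\text{with }|f_b(i)|\le1.$$
Set $f_b(i)=0$ for $i\in I$. Outside $I$, the coefficient $f_b(i)$ is a linear function of $z_i$. Hence every $f_b$ lies in the space $U'=\{v\mathbf 1_{I^c}:v\in\tilde U\}$, whose dimension is at most $q$. Also $\|f_b\|\le\sqrt n$.

Suppose that $g=g_w$ satisfies
$$\sqrt n\,\|\Pi_{U'}(g-u)\|\le\frac1{2q^4}. \tag{4}$$
Define $p$ by
$$p_i=u_i\quad(i\notin I),\qquad p_b=g(b)+\frac{\langle g-u,f_b\rangle}M\quad(b\in I).$$
Averaging the $M$ expansions of each $z_i$ gives $\sum_ip_iz_i=\sum_ig(i)z_i$. So $g-p\perp\tilde U$, and in particular $p$ sums to one.

By (4), each correction $\langle g-u,f_b\rangle/M$ has absolute value at most $1/(2q^{14})=\alpha/(2n)$. Since $\alpha/n\le g(b)\le q/n$, we obtain
$$p\ge\frac\alpha2u,\qquad\sum_i(p_i-u_i)_+\le\frac{|I|q}n\le\alpha.$$
Thus $p\in K$, and $w$ is not exposed.

It remains to count the labels that violate (4). The vectors
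$$g_w-u=(1-\alpha)\frac qn(\mathbf 1_{G_w}-\alpha\mathbf 1)$$
are pairwise orthogonal and have squared norms at most $q/n$. Bessel's inequality gives
$$\sum_wn\|\Pi_{U'}(g_w-u)\|^2\le q\dim U'\le q^2.$$
So (4) fails for at most $4q^{10}$ labels. ∎

The second lemma says that an unexposed planted action cannot be detected. A *left query* to a matrix $X$ returns $a^\top X$ for a chosen $a\in\mathbb R^A$. A *right query* returns $Xv$ for a chosen $v\in\mathbb R^n$.

**Lemma A.2.** *Fix a probability vector $g$. Consider a deterministic adaptive procedure that makes at most $q$ left queries and at most $q$ right queries. Suppose the span of its right queries never exposes $g$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of its transcript for a plain state and for a state planted with $g$. Then their total variation distance is at most $\sqrt\epsilon$.*

*Proof.* All rows sum to one, so we may project the right queries onto $E$. Let $U\subset E$ and $W\subset\mathbb R^A$ be the final spans of the right and left queries. On matrices with rows in $E$, the projector onto the span of the measured functionals is
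$$\Pi(M)=M\Pi_U+\Pi_WM(I-\Pi_U).$$

*Two Gaussian facts.* Condition on the mean matrix $C$, and orthonormalize the scalar measurements in the order they are made. By rotation invariance, each new measurement of $Z$ is standard normal given the earlier ones. This has two consequences.

First, let $M$ have rows in $E$. Multiplying the conditional densities shows that the likelihood ratio of the transcript for mean $C+M$ against mean $C$ is
$$\exp\Big(\frac{\langle Z,\Pi(M)\rangle}\eta-\frac{\|\Pi(M)\|^2}{2\eta^2}\Big),\qquad Z=\frac{X-C}\eta. \tag{5}$$

Second, let $a_1,a_2,\dots$ be the orthonormalized left queries, and let $U_i$ be the span of the right queries made before $a_i$. Given the past, $(I-\Pi_{U_i})Z^\top a_i$ is standard Gaussian on $E\cap U_i^\perp$. Since $U_i\subset U$, summing over $i$ gives
$$\mathbb E_0\|\Pi_WZ(I-\Pi_U)\|^2\le qn. \tag{6}$$

*Change of measure.* As $g$ is not exposed, some $p\in\mathcal N$ satisfies $\|\Pi_U(g-p)\|\le\delta$. Let $\hat p$ be the first such point in a fixed ordering. It is a function of the transcript. Write $g-\hat p=\Delta_1+\Delta_2$ with $\Delta_1\in U$ and $\Delta_2\perp U$. Then $\|\Delta_1\|\le\delta$ and $\|\Delta_2\|^2\le2$.

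Let $C^{(a)}$ be $C$ with row $a$ replaced by $g$, and let $\mathbb P_{C^{(a)}}$ be the transcript law for this mean. The matrix $C^{(a)}$ is independent of $C_a$. So for any transcript event $\mathcal F$,
$$\mathbb P_1(\mathcal F)=\sum_{p\in\mathcal N}\frac{|\mathcal N|}A\sum_a\mathbb E_C\Big[\mathbf 1\{C_a=p\}\,\mathbb P_{C^{(a)}}(\mathcal F,\ \hat p=p)\Big].$$
Applying (5) yields
$$\mathbb P_1(\mathcal F)=\mathbb E_0[\mathbf 1_{\mathcal F}\Xi],\qquad\Xi=\frac{|\mathcal N|}A\sum_{a:\,C_a=\hat p}e^{Y_a},$$
where
$$Y_a=\frac{\langle Z_a,\Delta_1\rangle+(\Pi_WZ\Delta_2)_a}\eta-\frac{\|\Delta_1\|^2+(\Pi_W)_{aa}\|\Delta_2\|^2}{2\eta^2}.$$
It suffices to prove $\mathbb E_0(1-\Xi)_+\le\sqrt\epsilon$.

*Estimating $\Xi$.* Using $e^y\ge1+y$ and $\delta/\eta=\epsilon$, we get $\Xi\ge S_{\hat p}-R$, where
$$S_p=\frac{|\mathcal N|}A\sum_{a:\,C_a=p}\Big(1-\epsilon\|Z_a\|-\frac{\epsilon^2}2\Big),$$
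$$R=\frac{|\mathcal N|}A\sum_{a=1}^A\Big(\frac{|(\Pi_WZ\Delta_2)_a|}\eta+\frac{(\Pi_W)_{aa}}{\eta^2}\Big).$$
For fixed $p$, the variable $S_p$ is an average of $A$ independent terms. Its mean is at least $1-2\epsilon\sqrt n$. Since $\epsilon\sqrt n\le1$, its variance is at most $4|\mathcal N|/A$. Summing the variances over $p$ gives
$$\mathbb E_0\max_p|S_p-\mathbb E_0S_p|\le\frac{2|\mathcal N|}{\sqrt A}.$$
By Cauchy–Schwarz, (6) and $\operatorname{tr}\Pi_W\le q$,
$$\mathbb E_0R\le|\mathcal N|\Big(\frac{\sqrt{2qn}}{\eta\sqrt A}+\frac q{\eta^2A}\Big).$$
Finally, $|\mathcal N|/\sqrt A\le\epsilon^n$ and $n\le\epsilon^{-1/8}$. Therefore
$$\mathbb E_0(1-\Xi)_+\le2\epsilon\sqrt n+3n\epsilon^{n-4}\le\sqrt\epsilon.\qquad∎$$

## B Supporting lemmas on the dual function

We first check that the construction gives admissible instances.

**Lemma B.1.** *A draw is regular with probability at least $1/2$. Every regular draw is a CMDP satisfying parts 1 and 2 of Theorem 4.4.*

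*Proof.* Counting gives $|\mathcal S|\le q^{26}$ and $\log A\le11nL\le q^{14}$. Since $q\le2kHL^2$, part 2 follows.

We have $\mathbb Ee^{\|Z_a\|^2/4}\le2^{n/2}$. So the probability of an irregular draw is at most
$$|\mathcal S|\Big(A\,2^{n/2}e^{-\epsilon^{-1/2}/4}+|\mathcal N|e^{-(A-1)/|\mathcal N|}\Big)\le\frac12,$$
where we used $n\le\epsilon^{-1/8}$. In a regular draw the noise changes each entry by at most $\epsilon^{7/4}<\alpha/(2n)$. All entries of the random matrices are therefore positive.

On $[0,1]$ we have $F_{j,i}'\in[1/2,5/2]$ and $F_{j,i}-\lambda F_{j,i}'\in[1,11/4]$. Hence the rewards lie in $[0,1]$. Taking action 1 initially gives $V_1^\pi(\rho)=1$, while $c\le1/2$. This proves Assumption 4.1.

Every policy reaches the absorbing state within $D+3$ steps from any state. Assumption 4.3 thus holds with $C_M=e$ and $\beta=e^{-1/(D+3)}$, and $(1-\beta)^{-1}\le D+4\le HL$.

For Assumption 4.2, let $\pi^*_\tau$ be the soft-optimal policy for entropy weight $\tau>0$. It has full support. The regularized suboptimality of any policy $\pi$ equals
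$$\tau\,\mathbb E_\pi\sum_t\gamma^t\operatorname{KL}\big(\pi(\cdot|s_t)\,\|\,\pi_\tau^*(\cdot|s_t)\big)$$
(Mei et al., 2020). So a maximizer agrees with $\pi_\tau^*$ at every state it visits. Every state is reachable from the initial state. By induction on the distance, a maximizer visits all states and equals $\pi_\tau^*$. ∎

The next lemma computes the dual function. Put $y_j(\lambda)=y\big(w_D^{j,\operatorname{dig}_j(\lambda)}\big)$ and
$$\bar d(\lambda)=1+\omega\Big(B(\lambda)-\frac32\lambda+\frac1J\sum_{j=1}^Jy_j(\lambda)\phi_j(\lambda)\Big). \tag{7}$$

**Lemma B.2.** *For a regular draw, $|d-\bar d|\le\epsilon$ on $[0,1]$.*

*Proof.* Fix $\lambda\in[0,1]$ and $j$, and let $w=\operatorname{dig}_j(\lambda)$. Define ideal values $\bar V$ as follows. On the bottom layer, $\bar V(i)=F_{j,i}(\lambda)/3$. At a plain state, $\bar V$ equals $\gamma\max_{p\in K}\langle p,\bar V\rangle$, where the inner product is over the layer below. At a state planted with $g$, the maximum is over $K\cup\{g\}$.

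Since $\phi_j\ge0$, on layer $h$ of any chain $(j,x)$ we have
$$\bar V=\frac{\gamma^h}3\big(B(\lambda)+\phi_j(\lambda)z_h\big).$$
Here $z_0=\mathbf 1_{G_w}$, and $z_h$ obeys the same recursion without the discount. To solve it, note that for labels $w'\ne w''$,
$$\max_{p\in K}p(G_{w'})=2\alpha,\qquad g_{w'}(G_{w'})=2\alpha+\kappa,\qquad g_{w''}(G_{w'})=\alpha.$$
The maximum is attained by spreading mass $2\alpha$ uniformly on $G_{w'}$ and the rest uniformly on its complement.

If $x\ne w$, these identities give $z_h\equiv2\alpha$ for all $h\ge1$. If $x=w$, induction gives
$$z_h=b_h+\kappa^h\mathbf 1_{G_{w_h}}\qquad(0\le h<D).$$
At the top of this chain, the decoys give $b_D\le1/10$, and the planted action gives $y(w_D)\ge1/4$ by (3). Thus $z_D=y_j(\lambda)$, and this is the best chain for selector $j$.

At the initial state, action 1 has Lagrangian value $\lambda\le1$, while the others have value at least one. Averaging over selectors and subtracting $c\lambda$ gives (7).

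Now compare $\bar V$ with the true optimal values for $r_0+\lambda r_1$. The bottom actions are tangents to $F_{j,i}/3$ at spacing $1/A$, so the error there is at most $A^{-2}$. By regularity, every true row is within $\ell_1$-distance $\sqrt n(\delta+\epsilon^{7/4})\le\epsilon^{3/2}$ of an ideal row at the same state, and conversely. Since $0\le\bar V\le2$, each layer adds at most $2\epsilon^{3/2}$ to the error. The total is at most $A^{-2}+2D\epsilon^{3/2}\le\epsilon$. ∎

Define the *path* $x_0,\dots,x_{JD}$ by
$$x_0=1,\qquad x_{(j-1)D+h}=w_h^{\,j,\,x_{(j-1)D}}\quad(1\le j\le J,\ 1\le h\le D).$$
Thus the last label of one chain selects the next chain. The following lemma shows that solving the CMDP reveals the end of the path.

**Lemma B.3.** *There are numbers $v(0),\dots,v(N-1)$, determined by $x_0,\dots,x_{JD-1}$, such that $v(w+1)-v(w)>4\epsilon$ for $0\le w<N-1$. For every regular draw and every $\epsilon$-optimal policy $\pi$,*
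$$|V_0^*-v(x_{JD})|\le\epsilon,\qquad|V_0^\pi(\rho)-v(x_{JD})|\le2\epsilon.$$

*Proof.* Put $\lambda_1=1/2$ and
$$\lambda_{j+1}=\lambda_j+\frac\sigma Jy(x_{jD})\ell_j=\lambda_j+(N+x_{jD})\ell_{j+1},\qquad\lambda^*=\lambda_{J+1}.$$
The ratio $\ell_j/\ell_{j+1}$ is an integer multiple of $N$. By induction, $\lambda_j/\ell_j$ is an integer congruent to $x_{(j-1)D}$ modulo $N$. Moreover,
$$0\le\lambda^*-\lambda_j\le\sigma\ell_j/2\le\ell_j/4.$$
It follows that, for every $j\le J$,
$$y_j(\lambda^*)=y(x_{jD}),\qquad\phi_j'(\lambda^*)=-\sigma\ell_j,\qquad\phi_j(\lambda^*)\ge\tfrac34\sigma\ell_j^2. \tag{8}$$
Substituting in (7) gives $\bar d'(\lambda^*)=0$. The function $\bar d$ is smooth with $\bar d''\ge\omega/2$, so $\lambda^*$ minimizes it.

Let $\bar d_w$ and $\lambda_w^*$ denote these objects when $x_{JD}$ is set to $w$ and all other labels are kept. Define $v(w)=\bar d_w(\lambda_w^*)$. By (8), this depends only on $w$ and the earlier path. Since $v(w)\le\bar d_w(\lambda_{w+1}^*)$,
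$$v(w+1)-v(w)\ge\frac\omega{4JN}\phi_J(\lambda_{w+1}^*)\ge\frac34\omega\ell_J\ell_{J+1}\ge\omega\ell_{J+1}^2.$$
We have $4J/\sigma\le q$, so $\ell_{J+1}\ge n^{-J}/2$. By (2), the increment is at least $\sqrt\epsilon/48>4\epsilon$.

Now take a regular draw. As $\lambda^*\le5/8$, Lemma B.2 gives
$$d(1)-d(\lambda^*)\ge\frac\omega4\Big(\frac38\Big)^2-2\epsilon>0.$$
By convexity, the minimum of $d$ over $\lambda\ge0$ is attained in $[0,1]$. Strong duality and Lemma B.2 then give $|V_0^*-v(x_{JD})|\le\epsilon$.

For an $\epsilon$-optimal policy, $V_0^\pi(\rho)\ge V_0^*-\epsilon\ge v(x_{JD})-2\epsilon$. In the other direction,
$$V_0^\pi(\rho)\le d(\lambda^*)+\lambda^*\big(c-V_1^\pi(\rho)\big)\le v(x_{JD})+2\epsilon.\qquad∎$$

## C Proof of Theorem 4.4

Lemma B.1 gives parts 1 and 2. The proof of part 3 has three steps.

1. We replace policy evaluations by left and right queries.
2. We show that each label of the path is unlikely to be exposed as early as its predecessor.
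3. We conclude that the algorithm does not reach the last label.

**Step 1.** Suppose the algorithm uses $T\le JD/4$ rounds. By the choice of parameters, this covers the range in the theorem for a small absolute $c_0$. By averaging, we may fix its random seed.

A *sweep* submits up to $k$ policies and $k$ vectors simultaneously, and receives the corresponding matrices $P^\pi$ and products $Pv$. By (1), two sweeps simulate one round. If the algorithm returns a policy, one more sweep computes $V_0^\pi(\rho)$.

Since $2T+1\le JD-1$, we obtain a deterministic procedure that uses $JD-1$ sweeps and returns a number $\hat v$. We append an empty sweep with index $JD$. By Lemma B.3, success on a regular draw implies
$$|\hat v-v(x_{JD})|\le2\epsilon. \tag{9}$$

We bound the probability of (9) under the unconditioned law of Section 3.3. Sweeps are well defined even if some entries are negative. On answers that no stochastic kernel could produce, we extend the procedure in any measurable way.

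Consider a state $s$ with matrix $X$ that points to a layer $Y$. A sweep accesses $X$ only through left queries $\pi(\cdot|s)^\top X$ and right queries $X(v|_Y)$. By (2), there are fewer than $q$ queries of each kind in total.

**Step 2.** For $i=(j-1)D+h$ with $1\le j\le J$ and $0\le h<D$, let $Y_i$ be layer $h$ of chain $(j,x_{(j-1)D})$. This layer is determined by $x_0,\dots,x_{i-1}$. For $h=0$, this is because the bottom layer is shared.

For $0\le i<JD$ and $1\le t\le JD$, restrict the vectors submitted in sweeps $1,\dots,t$ to $Y_i$. Let $\mathcal E_i(t)$ be the set of labels exposed by their span. For the last label, put $\mathcal E_{JD}(t)=\varnothing$ when $t<JD$, and
$$\mathcal E_{JD}(JD)=\{w:|\hat v-v(w)|\le2\epsilon\}.$$
These sets increase with $t$. By Lemmas A.1 and B.3, each has at most $4q^{10}$ elements. The set $\mathcal E_i(t)$ is determined by $x_0,\dots,x_{i-1}$ and the answers to sweeps $1,\dots,t-1$.

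Let $t_i$ be the first $t$ with $x_i\in\mathcal E_i(t)$, or $\infty$ if there is none. For $1\le i\le JD$, define
$$\mathcal B_i=\{t_i\le\min(t_{i-1},JD)\}.$$
We claim that
$$\mathbb P(\mathcal B_i)\le5/q^2. \tag{10}$$

Write $i=(j-1)D+h$, now with $1\le h\le D$, and condition on $x_0,\dots,x_{i-1}$. Then $x_i$ is the label $w_h$ of a fixed chain. It is uniform and independent of all other label variables. It enters the kernel only through the following plantings in that chain.

- If $h<D$, it decides which states of layer $h$ are planted. These point to $Y_{i-1}$ and are planted with $g_{x_{i-1}}$.
- If $h<D$, it also enters the planted states of layer $h+1$. These point to $Y_i$ and are planted with a convex combination of $u$ and $g_{x_i}$.
- If $h=D$, it enters only the top state. This points to $Y_{i-1}$ and is planted with a convex combination of $u$ and $g_{x_{i-1}}$.

Stop the procedure after it chooses sweep $t^*=\min(t_{i-1},t_i,JD)$ and before that sweep is answered. Given the labels, the stopped transcript determines the event $\mathcal B_i=\{x_i\in\mathcal E_i(t^*)\}$. The answered right queries expose neither $x_{i-1}$ on $Y_{i-1}$ nor, when $i<JD$, the label $x_i$ on $Y_i$. Hence they expose none of the planted vectors listed above.

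Now make the listed states plain, one at a time. There are at most $2n$ of them. At each replacement, condition on all labels and on the matrices of all other states. The stopped procedure then satisfies the hypotheses of Lemma A.2 for the remaining matrix. So each replacement changes the probability of $\mathcal B_i$ by at most $\sqrt\epsilon$.

After all replacements, the kernel is independent of $x_i$. The set $\mathcal E_i(JD)$ produced by the unstopped procedure is then independent of $x_i$ as well. In this modified model,
$$\mathbb P(\mathcal B_i)\le\mathbb P\big(x_i\in\mathcal E_i(JD)\big)\le\frac{4q^{10}}N=\frac4{q^2}.$$
By (2), $\epsilon\le q^{-104}$, so $2n\sqrt\epsilon\le q^{-2}$. This proves (10).

**Step 3.** Suppose that no $\mathcal B_i$ occurs. Since $t_0\ge1$, induction gives $t_i\ge i+1$ for all $i\le JD$. In particular $t_{JD}>JD$, so (9) fails. By (10) and (2), the probability of (9) is therefore at most $5JD/q^2\le1/q$.

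A draw is regular with probability at least $1/2$. Conditioned on regularity, the algorithm succeeds with probability at most $2/q\le1/10$. ∎

### C.1 Proof of Corollary 4.5

The lower bound follows from Theorem 4.4. For the upper bound, put $\epsilon'=\epsilon/(3H)$ and $\Lambda=2H/\epsilon$. Write $V_\lambda^\pi$ and $V_\lambda^*$ for the policy and optimal values under $r_0+\lambda r_1$. Weak duality gives, for every $\pi$ and $\lambda\ge0$,
$$V_0^*-V_0^\pi(\rho)\le\|V_\lambda^*-V_\lambda^\pi\|_\infty+\lambda\big(V_1^\pi(\rho)-c\big), \tag{11}$$
where $V_0^*$ on the left is the constrained optimum.

Each step of policy iteration contracts the sup-norm error by $\gamma$ (Puterman, 1994). So for any $\lambda\in[0,\Lambda]$, it finds in $O(HL)$ evaluations a policy $\pi_\lambda$ with $\|V_\lambda^*-V_\lambda^{\pi_\lambda}\|_\infty\le\epsilon'$.

First compute $\pi_0$ and $\pi_\Lambda$. If $V_1^{\pi_0}(\rho)\ge c$, then $\pi_0$ is $\epsilon$-optimal by (11). If $V_1^{\pi_\Lambda}(\rho)\le c$, then (11) bounds the optimality gap of $\pi_\Lambda$ by $\epsilon'$ and its violation by $(H+\epsilon')/\Lambda\le\epsilon$. In either case we are done.

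Otherwise, maintain multipliers $\lambda_-<\lambda_+$ with
$$V_1^{\pi_{\lambda_-}}(\rho)\le c<V_1^{\pi_{\lambda_+}}(\rho).$$
Run policy iteration in parallel at $k$ equally spaced interior points, and keep an adjacent pair with the same property. This divides the interval length by $k+1$. After $O(L/\log(k+1))$ such stages, the length is at most $\epsilon'/H$.

Both endpoint policies are now $3\epsilon'$-optimal for $\lambda_+$ at every state. Each of them therefore satisfies
$$V_{\lambda_+}^*(s)-\sum_a\pi(a|s)Q_{\lambda_+}^*(s,a)\le3\epsilon'\qquad\text{for all }s.$$
This inequality is linear in $\pi(\cdot|s)$, so it also holds for every mixture $\pi^\vartheta=(1-\vartheta)\pi_{\lambda_-}+\vartheta\pi_{\lambda_+}$ with $\vartheta\in[0,1]$. Summing along trajectories gives $\|V_{\lambda_+}^*-V_{\lambda_+}^{\pi^\vartheta}\|_\infty\le3H\epsilon'=\epsilon$.

The map $\vartheta\mapsto V_1^{\pi^\vartheta}(\rho)$ is $H^2$-Lipschitz. Bisection thus finds, in $O(L)$ further rounds, a mixture whose constraint value lies in $[c-\epsilon,c]$. By (11), this mixture is $\epsilon$-optimal. Since $\log(k+1)\le L$, the total number of rounds is $O(HL^2/\log(k+1))$. ∎
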